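# How Strong Is a Strong Dependence? Gap Theorems for Separated First-Order Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voigt calls the dependence of an existential variable on universal variables *weak* if its Skolem function can always be given a finite range. We ask how large the range must be when the dependence is not weak. For a relational sentence $\varphi$, let $w_\varphi(n)$ be the number of distinct witnesses needed, for all existential quantifiers together, in the worst model with at most $n$ elements. For the separated two-variable fragment with equality, we prove that $w_\varphi(n)$ is bounded, $\Theta(\log n)$, or $\Omega(\sqrt n)$. Both gaps are sharp, and it is decidable which case holds. For the separated guarded, loosely guarded and guarded-negation fragments, $w_\varphi(n)$ is bounded or at least a positive power of $n$, and this is again decidable. In the Ackermann fragment there is no computable gap above boundedness, and boundedness is undecidable. As a by-product, deciding whether a two-variable sentence is equivalent to a Bernays–Schönfinkel–Ramsey sentence is coNExpTime-complete, and the answer is the same over finite structures.

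## 1 Introduction

Work on the classical decision problem has produced many fragments of first-order logic with a decidable satisfiability problem [3]. Often the reason is a limit on how existential variables depend on universal ones. Voigt [15] studied one such limit: two sets of variables are *separated* if no atom contains variables from both. With this notion he extended the Bernays–Schönfinkel–Ramsey fragment (BSR), the Ackermann fragment (AF), the Gödel–Kalmár–Schütte fragment (GKS), the two-variable fragment (FO²), the guarded, loosely guarded and guarded-negation fragments (GF, LGF, GNFO), and the fluted fragment (FL). The extensions are named by prefixing an S. The *separated fragment* SF lies between BSR and SBSR.

The conclusion of [15] adds a semantic view. A dependence is *weak* if the Skolem function can be given a finite range in every model, and *strong* otherwise. All dependences in SBSR are weak, but the other fragments contain both kinds. In the present paper we ask how strong a strong dependence can be, and whether its strength can be determined from the sentence.

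**Definition 1.1 (Witness sets).** Let $\varphi$ be a relational sentence, $\mathcal A$ a structure with domain $A$, and $V\subseteq A$. We obtain $\varphi^V$ from the negation normal form of $\varphi$ by letting all existential quantifiers range over $V$. A nonempty $V$ with $\mathcal A\models\varphi^V$ is a *witness set*. The least size of a witness set is $w_\varphi(\mathcal A)$, which is $\infty$ if no finite one exists. We write $w_\varphi(n)$ for the maximum of $w_\varphi(\mathcal A)$ over the models of $\varphi$ with at most $n$ elements, or $0$ if there are none. We call $\varphi$ *weak* if every model, finite or infinite, has a finite witness set.

The separated sentence $\forall x\exists y.\,P(x)\leftrightarrow Q(y)$ never needs more than two witnesses. The sentence $\forall x\exists y.\,R(x,y)$ may need all $n$ elements. Between them lie the valid sentences

$$\forall x\exists y.\ R(x,y)\to R(y,x)\qquad\text{and}\qquad \exists y\forall x.\ R(y,x)\to\exists y.\,R(x,y),$$

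which need $\Theta(\log n)$ and $\Theta(\sqrt n)$ witnesses. Our main result is that no two-variable sentence lies in the two gaps below $\sqrt n$ that these examples leave. Table 1 summarizes what we obtain for eight of the nine fragments in [15]. We do not settle SFL.

*Table 1: The growth of $w_\varphi(n)$.*

| Fragments | Possible growth | Which case holds | Reference |
|---|---|---|---|
| SF, SBSR | bounded | – | [15]; Lemma 3.2 |
| SFO² | bounded, $\Theta(\log n)$, or $\Omega(\sqrt n)$ | decidable | Theorem 4.9 |
| SGF, SLGF, SGNFO | bounded or $n^{\Omega(1)}$ | decidable | Theorem 5.2 |
| AF, SAF, SGKS | bounded, or unbounded but arbitrarily slow | undecidable | Corollary 6.2 |

The closest earlier work is Voigt's analysis of strategies with finite range [14] and of weak dependences [16, Chapter 4]. Sankaran, Adsul and Chakraborty [12] characterize the $\exists^k\forall^*$ sentences by a preservation property involving $k$ distinguished elements. These works concern the bounded case. Minimizing a set that occurs positively in a formula is also the format of the optimization classes of Kolaitis and Thakur [10], who study approximability. We know of no earlier gap theorem for the number of witnesses, and of no earlier decision procedure for weakness in these fragments.

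Several tools are borrowed. The special treatment of elements with a unique type, the *kings*, comes from the model theory of FO² [8, 11]. Fiuk, Kieroński and Michielini [6] used Erdős's paradoxical tournaments [5] to build finite models. The construction in Section 5 is a simple relative of the covers of Bárány, Gottlob and Otto [1].

The contributions are the following.

1. A decidable trichotomy for SFO², with examples showing that both gaps are sharp.
2. Decidability of whether two FO² sentences can be separated by a BSR sentence, with the same answer over finite structures.
3. A decidable dichotomy for SGF, SLGF and SGNFO.
4. A proof that neither a gap nor decidability survives in AF.

## 2 Preliminaries

**Syntax.** Vocabularies are finite and relational, with positive arities. Equality, written $\approx$, is allowed unless excluded. The fragments are defined as in [15]. In particular, BSR is the $\exists^*\forall^*$ class and AF is the equality-free $\exists^*\forall\exists^*$ class. A *Scott sentence* has the form

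$$\alpha=(\forall xy.\,\alpha_0)\wedge\bigwedge_{s\ge1}\forall x\exists y.\,\alpha_s$$

with finitely many quantifier-free $\alpha_s(x,y)$.

**Semantics.** The *1-type* of an element and the *2-type* of a pair of distinct elements are the sets of literals they satisfy.

**Proposition 2.1 ([13, 11, 8]).** From an FO² sentence one can compute in polynomial time a Scott sentence, with additional unary predicate symbols, such that the reducts of its models are exactly the models of the given sentence. FO² has the finite model property, and its satisfiability problem is NExpTime-complete.

**Additional tools.** We write $[q]=\{1,\dots,q\}$, and $\log$ is binary.

**Proposition 2.2 ([5]).** For every $k\ge 1$ there is a tournament with $2^{O(k)}$ vertices in which any $k$ vertices have a common successor.

The next lemma is a bipartite form of the standard greedy argument for tournaments.

**Lemma 2.3 (Halving).** Let $X,Y$ be subsets of an $n$-element set with a binary relation "hits". Suppose that for all $a\in X$ and $b\in Y$, $a$ hits $b$ or $b$ hits $a$. Then some set of at most $2\log n+1$ elements hits all of $X$ or all of $Y$.

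*Proof.* While both sets are nonempty, one direction accounts for at least half of the pairs. So some $b\in Y$ hits at least half of $X$, or some $a\in X$ hits at least half of $Y$. Select this element and delete the elements it hits from the opposite set. Each step at least halves $|X|\cdot|Y|$. ∎

## 3 Witness Sets

We use the notation $\psi^V$ also for open formulas, for empty $V$, and with a unary predicate symbol in place of $V$. Truth of $\psi^V$ is monotone in $V$.

**Lemma 3.1.** A sentence $\varphi$ is weak if and only if $w_\varphi(\mathcal A)$ is bounded over all its models. A weak sentence is equivalent to a BSR sentence.

*Proof.* Let $\varphi_k:=\exists z_1\dots z_k.\,\varphi^{\{z_1,\dots,z_k\}}$. The restricted quantifiers are finite disjunctions, so $\varphi_k$ is equivalent to a BSR sentence. Moreover, $\varphi_k\models\varphi_{k+1}\models\varphi$. If $\varphi$ is weak, compactness gives $\varphi\models\varphi_k$ for some $k$. ∎

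**Remark.** The definition in [15, Section 11] treats one existential quantifier at a time. We require finite ranges simultaneously, which is the reading needed for Lemma 3.1. In $\forall x\exists y_1y_2.\,R(x,y_1)\vee R(x,y_2)$, either variable alone can be made constant, yet the sentence has no BSR equivalent.

**Lemma 3.2.** The translations in [15] from SBSR, SFO², SLGF and SGNFO into BSR, FO², LGF and GNFO, respectively, preserve the witness sets of every structure. In particular, every SBSR sentence is weak.

*Proof.* On negation normal forms, these translations (Sections 4.1, 9, 7 and 8 of [15]) only rename bound variables, apply the laws of distributive lattices to $\wedge$ and $\vee$, shift quantifiers, and delete vacuous quantifiers. These rules remain valid when existential quantifiers range over a fixed nonempty set. A BSR sentence needs at most one witness per existential quantifier. ∎

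We will use these rules freely. The following examples all belong to FO².

**Proposition 3.3.**

(a) For $\varphi=\forall x\exists y.\,R(x,y)\to R(y,x)$ we have $w_\varphi(n)=\Theta(\log n)$.

(b) For $\varphi=\exists y\forall x.\,R(y,x)\to\exists y.\,R(x,y)$ we have $w_\varphi(n)=\Theta(\sqrt n)$.

(c) We have $w_\varphi(n)=n^{2/3+o(1)}$ for the disjunction $\varphi$ of
$$\exists y\forall x.\,S(y,x)\to\exists y.\,R(x,y)$$
and
$$\exists y\forall x.\,R(y,x)\to\exists y.\,\bigl(S(x,y)\wedge\forall x.\,(R(y,x)\to\exists y.\,x\approx y)\bigr).$$

(d) For $\varphi=\forall x\exists y.\,R(x,y)$ we have $w_\varphi(n)=n$.

*Proof.* (a) For the upper bound, say that $b$ hits $a$ if $R(a,b)\to R(b,a)$ holds, and apply Lemma 2.3 with $X=Y=A$. For the lower bound, let $R$ be the converse of a tournament from Proposition 2.2. A common successor of $V$ is hit by no element of $V$.

(b) Let $v$ have minimum out-degree $\delta$. If $\delta=0$, then $\{v\}$ is a witness set. Otherwise sample $k=\lceil\sqrt n\rceil$ elements independently and uniformly. The expected number of successors of $v$ that have no successor in the sample is at most $\delta e^{-k\delta/n}\le n/k$. Adding $v$, and one successor for each of these elements, gives a witness set of size $O(\sqrt n)$.

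For the lower bound, take the domain $[q]^2$ and let $R$ lead from $(i,j)$ to every $(j,l)$. If $|V|<q$, some $l$ is not the first coordinate of any element of $V$. Every $(i,j)$ then has a successor $(j,l)$ with no successor in $V$.

(c) Put $D=(n\ln n)^{1/3}$. Call an element *heavy* if it has more than $D$ successors under $R$, and *light* otherwise. By sampling, some set of size $O(D^2)$ contains an $R$-successor of every heavy element. If some element has only heavy $S$-successors, adding it to this set gives a witness set for the first disjunct. Otherwise every element has a light $S$-successor. Take a light $v$, a light $S$-successor of each $R$-successor of $v$, and all $R$-successors of the chosen $S$-successors. These at most $1+D+D^2$ elements witness the second disjunct.

For the lower bound, take the domain $\mathbb F_q^3$ with $q$ prime. Let $R$ lead from $(a,b,c)$ to the points of the line $\{(t,b+at,c):t\in\mathbb F_q\}$. Let $S$ relate triples with equal first coordinates. The $S$-successors of any element have $q^2$ disjoint lines, so the first disjunct needs $q^2$ witnesses. A witness set for the second disjunct contains $q$ lines with distinct slopes, hence at least $q^2-\binom q2$ points. Bertrand's postulate now gives $w_\varphi(n)=\Omega(n^{2/3})$.

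(d) Interpret $R$ as the identity. ∎

## 4 Witness Sets and Two-Variable Logic

By Lemma 3.2 it suffices to treat FO². We look for models in which every small set fails to be a witness set. The reason for such a failure can be recorded by colouring a substructure. We first study these colourings in general.

### 4.1 Patches and Templates

Fix a Scott sentence $\alpha$ over a vocabulary $\Sigma$ and a Scott sentence $\beta$ over $\Sigma\cup U$. Here $U$ is a finite set of fresh unary predicate symbols with a distinguished member $W$. A *colour* is a subset of $U$, so colouring the elements of a $\Sigma$-structure interprets $U$. Types always refer to $\Sigma$.

**Definition 4.1 (Patch).** A *patch* of a $\Sigma$-structure $\mathcal A$ is a colouring $P$ of a nonempty set $B\subseteq A$ under which the substructure induced by $B$ satisfies $\beta$. It *covers* $F$ if $F\subseteq B$ and $W\in P(a)$ for all $a\in F$.

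**Definition 4.2 (Template).** Let $\mathcal M\models\alpha$ and let $P$ be a patch of $\mathcal M$. Let $d$ be a colouring of all of $M$ that satisfies $\forall xy.\,\beta_0$ and has $W$ in every colour.

Write $a\sim b$ if $a$ and $b$ have the same 1-type and $d(a)=d(b)$. A *king* is an element that is alone in its $\sim$-class, and $K$ is the set of kings. Let $H(a)$ be the set of all $s\ge1$ such that $\beta_s(a,b)$ holds under $d$ for some $b\in K$.

The triple $(\mathcal M,d,P)$ is a *template* if every $a\in M$ has a *twin* $a^*$ in the domain of $P$ with

$$a^*\sim a,\qquad H(a^*)=H(a),\qquad P(a^*)=d(a^*).$$

The template is *symmetric* if for all $a,b\notin K$, possibly equal, there is a 2-type $t$ with the following properties.

- Its two elements have the 1-types of $a$ and $b$, and it satisfies $\alpha_0$ in both directions.
- It satisfies $\beta_0$ in both directions whenever its first element is coloured $d(a)$ or $P(a)$ and its second element is coloured $d(b)$ or $P(b)$. Undefined values of $P$ are ignored.

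A king is its own twin, so $P$ and $d$ agree on $K$.

**Lemma 4.3.** The existence of a template is decidable in NExpTime, and the existence of a symmetric template is decidable. If either kind exists, then a finite one of that kind exists.

*Proof.* Templates are described by an FO² sentence of polynomial length. Use two copies of $U$ for $d$ and $P$, and unary predicate symbols for the domain of $P$, for $K$, and for each statement $s\in H(x)$. The relation $\sim$ is quantifier-free definable. The definitions of $K$ and $H$ and the existence of twins use two variables.

The symmetry condition on $a,b$ depends only on their 1-types in this enlarged vocabulary. It is therefore expressed by a computable $\forall\forall$ sentence. Now apply Proposition 2.1. ∎

A colouring $d$ of all of $A$ is a *limit colouring* if $W$ belongs to every colour and, for every finite $F\subseteq A$, some patch agrees with $d$ on $F$.

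**Lemma 4.4.** Let $\mathcal A\models\alpha$.

(a) If every finite subset of $A$ is covered by a patch, then $\mathcal A$ has a limit colouring.

(b) For every limit colouring $d$ there is a finite $F_0\subseteq A$ such that $(\mathcal A,d,P)$ is a template for every patch $P$ that agrees with $d$ on $F_0$.

*Proof.* (a) Consider the compact space of colourings of $A$ with $W$ in every colour. For finite $F$, those that agree with some patch on $F$ form a nonempty closed set. These sets have the finite intersection property.

(b) Any two elements are coloured as in some patch, so $d$ satisfies $\forall xy.\,\beta_0$. Let $F_0$ contain one representative of each realized combination of a $\sim$-class and a value of $H$. These representatives serve as twins. ∎

The next lemma produces the rates $\log n$ and $\sqrt n$.

**Lemma 4.5.** Suppose that a template exists. For every $k\ge1$ there is a model of $\alpha$ with $2^{O(k)}$ elements in which every set of at most $k$ elements is covered by a patch. If a symmetric template exists, then $O(k^2)$ elements suffice.

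*Proof.* Let $(\mathcal M,d,P)$ be a finite template. If $M=K$, then $P$ covers $M$ and we are done.

Otherwise let $(I,\to)$ be a finite digraph without loops or antiparallel arcs. Unless the template is symmetric, we require it to be a tournament. We define a structure $\mathcal N$ on $K\cup((M\setminus K)\times I)$. For each $i\in I$, the set $K\cup((M\setminus K)\times\{i\})$ is a copy of $\mathcal M$. For $a,b\notin K$ and $i\ne j$, the 2-type of $((a,i),(b,j))$ is chosen as follows.

1. If $i\to j$ and $b\ne a^*$, use the 2-type of $(a^*,b)$.
2. If $i\to j$ and $b=a^*$, use the 2-type of $(a^*,a')$ for some $a'\sim a^*$ with $a'\ne a^*$. Such an $a'$ exists because $a$ is not a king.
3. If $i,j$ are not adjacent and $i$ precedes $j$ in a fixed order of $I$, use the 2-type given by symmetry.

These choices respect 1-types. Any remaining atoms involve three distinct elements and are made false. All pairs satisfy $\alpha_0$, and each element has its $\alpha$-witnesses in a copy containing it. Hence $\mathcal N\models\alpha$.

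**Claim.** Let $O,J\subseteq I$ be disjoint with $J\neq\emptyset$. Suppose that every $i\in O$ has an arc into $J$, and that no arc leads from $J$ into $O\cup J$. Colour the copies indexed by $O$ according to $d$ and those indexed by $J$ according to $P$. The result is a patch of $\mathcal N$ covering $K$ and the copies indexed by $O$.

*Proof.* The colouring is well defined because $P=d$ on $K$. The formula $\beta_0$ holds within each copy. It holds between nonadjacent copies by symmetry.

Suppose $i\to j$ with $i,j\in O\cup J$. Then $i\in O$, so $(a,i)$ has the colour $d(a)=d(a^*)=P(a^*)$. In case 1, the coloured pair looks like $(a^*,b)$ under $d$ or under $P$. In case 2, the element $(b,j)$ has the colour $d(a^*)=d(a')$, so the pair looks like $(a^*,a')$ under $d$. Thus $\beta_0$ holds in both directions.

Coloured elements of a copy indexed by $J$, including the kings, have their $\beta$-witnesses in that copy. Now consider $(a,i)$ with $i\in O$, and let $b$ be a $\beta_s$-witness for $a^*$ under $P$.

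- If $b=a^*$, then $(a,i)$ is its own witness.
- If $b\in K$, then $s\in H(a^*)=H(a)$, so some king is a witness.
- Otherwise $(b,j)$ is a witness for any $j\in J$ with $i\to j$. ◇

For the first assertion, take a tournament from Proposition 2.2. Given $k$ elements, let $O$ be the set of indices occurring in them, and let $J$ consist of a common successor of $O$.

For the second assertion, take the shift graph

$$I=\{(i,j)\in[2k+1]^2: i\ne j\},\qquad (i,j)\to(j,l)\ \text{ for } l\notin\{i,j\}.$$

Given $k$ elements, some number $l$ occurs in none of their indices. Let $O$ consist of the pairs avoiding $l$, and let $J$ consist of the pairs $(j,l)$. Each $(i,j)\in O$ has an arc to $(j,l)$. Arcs leaving $J$ end in pairs with first coordinate $l$, which lie outside $O\cup J$. So the Claim applies. ∎

### 4.2 The First Gap and Translatability into BSR

**Theorem 4.6.** If an FO² sentence $\varphi$ is not weak, then $w_\varphi(n)=\Omega(\log n)$. Weakness of FO² sentences is coNExpTime-complete.

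*Proof.* Let $\alpha$ and $\beta$ be Scott sentences for $\varphi$ and $\neg\varphi^W$, with disjoint sets of auxiliary symbols. In a model of $\alpha$, a nonempty set $F$ is covered by a patch exactly if it is not a witness set. Indeed, if $\varphi^F$ fails, interpret $W$ by $F$ to obtain a patch. Conversely, let a patch with domain $B$ cover $F$, and let $V$ interpret $W$ in it. If $\varphi^F$ held, so would $\varphi^V$. The latter is preserved in substructures containing $V$, so it would hold in $B$, a contradiction.

If $\varphi$ is not weak, Lemma 4.4 gives a template. If a template exists, Lemma 4.5 gives $w_\varphi(n)=\Omega(\log n)$, so $\varphi$ is not weak by Lemma 3.1. Lemma 4.3 now yields the upper complexity bound.

For hardness, let $\psi$ be an FO² sentence, and let $Q$ and $R$ be fresh. Let $\psi'$ say that $Q$ is nonempty, that $\psi$ holds in the substructure induced by $Q$, and that $\forall x\exists y.\,R(x,y)$. If $\psi$ is unsatisfiable, then $\psi'$ is weak and has a BSR equivalent.

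Otherwise take a model of $\psi$ as $Q$, put an $R$-loop on each of its elements, and add a disjoint infinite $R$-path. This is a model of $\psi'$. Every finite set lies in a substructure that falsifies $\psi'$, obtained by cutting the path. Hence $\psi'$ has no $\exists^*\forall^*$ equivalent and is not weak. ∎

A sentence that is not weak may still be equivalent to a weak one, as Proposition 3.3(a) shows. Templates decide this as well.

**Theorem 4.7.** For FO² sentences $\varphi,\psi$, the following are equivalent.

(i) There is a BSR sentence $\theta$ with $\varphi\models\theta$ and $\theta\models\neg\psi$.

(ii) There is such a $\theta$ when entailment is restricted to finite structures.

Deciding these conditions is coNExpTime-complete. So is deciding whether an FO² sentence has an equivalent in BSR, or equivalently in SF or SBSR.

*Proof.* Let $\alpha$ and $\beta$ be Scott sentences for $\varphi$ and $\psi\wedge\forall x.\,W(x)$, again with disjoint auxiliary symbols. A set is now covered exactly if it lies in a substructure satisfying $\psi$.

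Suppose that a template exists. For each $k$, Lemma 4.5 gives a finite model of $\varphi$ in which any $k$ elements lie in a substructure satisfying $\psi$. An $\exists^k\forall^*$ sentence that is true in this model is true in one of these substructures. So (ii) fails.

Suppose that (i) fails. By compactness, some model $\mathcal A_0$ of $\varphi$ satisfies all $\forall^*\exists^*$ consequences of $\psi$. The diagram argument for the Chang–Łoś–Suszko theorem [4] gives $\mathcal A_0\subseteq\mathcal B_0\subseteq\mathcal A_1$ with $\mathcal B_0\models\psi$ and $\mathcal A_0\preceq\mathcal A_1$. Iterate this step. The union of the chain is a model of $\varphi$ in which every finite set lies in some $\mathcal B_i$. Lemma 4.4 gives a template.

Since (i) implies (ii), both conditions say that no template exists. Lemma 4.3 gives the upper bound. For translatability, take $\psi=\neg\varphi$. Hardness follows from the sentences $\psi'$ in the previous proof. ∎

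### 4.3 The Second Gap

We next show that logarithmically many witnesses suffice unless a symmetric template exists. This requires a particular choice of $\beta$.

Inductively, call $\chi(x)=\mathcal Qy.\,\theta(x,y)$ *plain* if $\theta$ is an $\wedge$-$\vee$-combination of literals and of plain formulas $\chi'(y)$, in which the roles of $x$ and $y$ are interchanged. Thus no maximal quantified subformula of $\theta$ has $x$ free.

Every FO² sentence can be made plain without changing its witness sets. Working from the inside out, put the scope of each $\exists y$ into disjunctive normal form and the scope of each $\forall y$ into conjunctive normal form. Then shift the quantifier past the subformulas in $x$ alone. Finally, prefix a vacuous universal quantifier.

Let $\varphi$ be plain, and let $\alpha$ be a Scott sentence for it. Let $U$ consist of $W$ and a symbol $U_\chi$ for each plain subformula $\chi$. Obtain $\theta^\circ$ from $\theta$ by replacing each maximal quantified subformula $\chi'(y)$ with $U_{\chi'}(y)$. Define $\beta$ by

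$$\beta_0:=\neg U_\varphi(x)\wedge\bigwedge_{\chi=\exists y.\theta}\bigl(W(y)\wedge\theta^\circ(x,y)\to U_\chi(x)\bigr),$$

together with a conjunct $\forall x\exists y.\,\theta^\circ(x,y)\to U_\chi(x)$ for each $\chi=\forall y.\,\theta$.

For $V\subseteq A$, let $c_V(a)$ consist of all $U_\chi$ with $\mathcal A\models\chi^V(a)$, together with $W$ if $a\in V$. This colour is monotone in $V$. If $\varphi^V$ fails, then $c_V$ is a patch.

Conversely, let $P$ be a patch, and let $V$ be the set of elements it covers. Induction on $\chi$ shows that $\mathcal A\models\chi^V(a)$ implies $U_\chi\in P(a)$, for all $a$ in the domain of $P$. For existential $\chi$ use $\beta_0$, and for universal $\chi$ use the witness of the corresponding conjunct. Hence covered sets are not witness sets.

**Lemma 4.8.** If $w_\varphi(n)$ is not $O(\log n)$, then $\alpha,\beta$ have a symmetric template.

*Proof.* Call a 2-type $t$ *safe for* a pair of colours $(g,e)$ if the following holds for every $\chi=\exists y.\,\theta$: if $\theta^\circ(x,y)$ is true under $t$ with $y$ coloured $e$, then $U_\chi\in g$. The formula $\theta^\circ$ is positive in $U$ and does not mention the colour of $x$. Hence safety is preserved when $g$ grows or $e$ shrinks.

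A *kind* is a triple $(\tau,g,e)$ of a 1-type and colours $g\subseteq e$. Two kinds $(\tau,g,e)$ and $(\tau',g',e')$ are *compatible* if one of the following holds.

- (C1) Some 2-type $t$ with 1-types $\tau,\tau'$ satisfies $\alpha_0$ in both directions, $t$ is safe for $(g,e')$, and the reverse of $t$ is safe for $(g',e)$.
- (C2) The two kinds are equal, and $g=e$.

For $S\subseteq A$ and $p\ge1$, put

$$c_S^p(a):=\bigcup_{|T|\le p}c_{S\cup T}(a).$$

This colour contains $W$. For each $a$, choose a set $T(a)$ of at most $p|U|$ elements with $c_{S\cup T(a)}(a)\supseteq c_S^p(a)$. In particular, $a\in S\cup T(a)$. The *$(S,p)$-kind* of $a$ consists of its 1-type, $c_S(a)$ and $c_S^p(a)$.

**Claim I.** For each $p$ there is a constant $C_p$ with the following property. In a model of $\alpha$ with $n$ elements, every set $S$ can be extended by at most $C_p(\log n+1)$ elements to a set $S'$ such that

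> $(*)$ whenever the $(S,p)$-kinds of $a$ and $b$ are incompatible, $c_{S'}(a)\ne c_S(a)$ or $c_{S'}(b)\ne c_S(b)$.

Here $a=b$ is allowed.

*Proof.* Say that $b$ hits $a$ if $c_{S\cup T(b)}(a)\ne c_S(a)$. Fix incompatible kinds $(\tau,g,e)$ and $(\tau',g',e')$, and let $X$ and $Y$ be the sets of elements of these kinds. Let $a\in X$ and $b\in Y$.

If $a=b$, then $g\neq e$ because (C2) fails, so $a$ hits itself. Otherwise the 2-type of $(a,b)$ satisfies $\alpha_0$ in both directions, so one of the safety conditions in (C1) fails. Suppose it is the one for $(g,e')$. Then there is $\chi=\exists y.\,\theta$ with $U_\chi\notin g$ such that $\theta^\circ(a,b)$ holds with $b$ coloured $e'$. The set $V=S\cup T(b)$ contains $b$ and satisfies $c_V(b)\supseteq e'$. So $\chi^V(a)$ holds, and $b$ hits $a$. In the other case, $a$ hits $b$.

Apply Lemma 2.3, and add $T(b)$ to $S$ for each selected element $b$. By monotonicity, the colours of all of $X$ or of all of $Y$ grow. Do this for each of the boundedly many incompatible pairs of kinds. ◇

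In a finite model, start with $S_1=\emptyset$ and obtain $S_{p+1}$ from $S_p$ by Claim I with parameter $p$. For fixed $p$, we have $|S_p|=O(\log n+1)$. By hypothesis, for every $q$ there is a finite model whose least witness set has more than $|S_{q+1}|+q$ elements. For all $p\le q$, this model satisfies:

- $(1_p)$ $S_p\subseteq S_{p+1}$, and $(*)$ holds for $S_p$, $S_{p+1}$ and $p$;
- $(2_p)$ $\varphi^{S_p\cup T}$ fails whenever $|T|\le p$.

These statements are first-order when the $S_p$ are regarded as unary predicates. By compactness, there is an $\omega$-saturated structure $(\mathcal A,S_1,S_2,\dots)$ satisfying $\alpha$ and all of them. By monotonicity, $\varphi^{S_p\cup T}$ fails in $\mathcal A$ for every $p$ and every finite $T$. For finite $T$, define

$$g(a):=\bigcup_p c_{S_p}(a),\qquad P_T(a):=\bigcup_p c_{S_p\cup T}(a),\qquad d(a):=\bigcup_p c^p_{S_p}(a).$$

For each $a$, these unions are increasing and therefore eventually constant. Moreover, $g(a)\subseteq P_T(a)\subseteq d(a)$.

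**Claim II.** Each $P_T$ is a patch.

*Proof.* Any two elements are coloured as in the patch $c_{S_p\cup T}$ for large $p$, so $\beta_0$ holds. Let $\chi=\forall y.\,\theta$ and $U_\chi\notin P_T(a)$. The definable sets

$$\{b:\mathcal A\not\models\theta^{S_p\cup T}(a,b)\}$$

are nonempty and decrease with $p$. They use only the parameters $T\cup\{a\}$, so by saturation they have a common element $b$. Then $\theta^\circ(a,b)$ fails under $P_T$, and $b$ is the required witness. ◇

For every finite $F$ there is a finite $T$ with $P_T=d$ on $F$. Thus $d$ is a limit colouring, and Lemma 4.4(b) gives a template $(\mathcal A,d,P)$ with $P=P_T$ for some $T$.

It remains to check symmetry. Let $a,b$ be non-kings with 1-types $\tau,\tau'$. For large $p$, their $(S_p,p)$-kinds are $(\tau,g(a),d(a))$ and $(\tau',g(b),d(b))$, and $c_{S_{p+1}}$ agrees with $c_{S_p}$ on both elements. By $(1_p)$, these kinds are compatible.

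In fact they satisfy (C1). For if they satisfy (C2), take the 2-type of $(a,a')$ for some $a'\sim a$ with $a'\neq a$. It is safe for $(d(a),d(a))$ in both directions, because $d$ satisfies $\beta_0$.

Let $t$ be a 2-type as in (C1). Since $g\subseteq P\subseteq d$, both $t$ and its reverse stay safe for every combination of colours in Definition 4.2. None of these colours contains $U_\varphi$. Hence $\beta_0$ holds in both directions for all combinations. ∎

**Theorem 4.9.** For every SFO² sentence $\varphi$, exactly one of the following holds, and it is decidable which.

(a) $\varphi$ is weak, and $w_\varphi(n)$ is bounded.

(b) $w_\varphi(n)=\Theta(\log n)$.

(c) $w_\varphi(n)=\Omega(\sqrt n)$.

*Proof.* By Lemma 3.2, we may assume that $\varphi$ is a plain FO² sentence. By Lemma 3.1 and Theorem 4.6, either (a) holds or $w_\varphi(n)=\Omega(\log n)$, and this is decidable. If there is no symmetric template, then $w_\varphi(n)=O(\log n)$ by Lemma 4.8. If there is one, Lemma 4.5 gives models with $O(k^2)$ elements and no witness set of size $k$, so (c) holds. Lemma 4.3 decides between these two cases. ∎

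By Proposition 3.3, case (b) occurs and the bound in (c) is attained. Case (c) also contains rates other than $\sqrt n$ and $n$.

## 5 Witness Sets and Guards

In LGF, every quantified variable co-occurs in a guard atom with every other variable free in the scope. In GNFO, the free variables of a negated subformula occur together in an accompanying atom. Both fragments are decidable and have the finite model property [7, 9, 2]. We show that the logarithmic case cannot occur in either.

Consider formulas built from literals by $\wedge$, $\vee$ and *blocks*

$$\exists\bar y.\,\bigwedge_i(\gamma_i\wedge\psi_i),\qquad\forall\bar y.\,\bigvee_i(\neg\gamma_i\vee\psi_i).$$

We call the displayed conjuncts and disjuncts *pieces*. Each $\gamma_i$ is a conjunction of atoms. Every variable of $\bar y$ that is free in the $i$th piece must co-occur, in an atom of $\gamma_i$, with every other free variable of that piece.

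An LGF sentence in negation normal form has this shape, with one piece per block. A GNFO sentence acquires it when we pull disjunctions and existential quantifiers outwards within each negation and then pass to negation normal form. Witness sets are unchanged. Fix a sentence $\varphi$ of this shape, without vacuous quantifiers and with $r$ distinct variables, each bound once.

For a structure $\mathcal A$ and $q\ge2$, we define $\mathcal B_q(\mathcal A)$. Its elements are the triples $b=(a,i,M)$ with

$$(a,i)\in M\subseteq A\times[q],\qquad |M|\le r.$$

We call $\pi(b)=a$ the *projection*, $i$ the *index*, $(a,i)$ the *name*, and $M$ the *memory* of $b$. Two elements are *linked* if they are equal, or if they have different projections and one has the other's name in its memory. A tuple is *coherent* if its entries are pairwise linked. A relation holds of $\bar b$ if $\bar b$ is coherent and the relation holds of $\pi(\bar b)$ in $\mathcal A$. Thus coherent tuples satisfy the same literals as their projections.

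For $l\in[q]$, let $V_l$ be the set of elements whose memory contains no pair $(a,l)$. Each element lies in all but at most $r$ of the sets $V_l$.

**Lemma 5.1.** Let $\mathcal A\models\varphi$ and $\mathcal B=\mathcal B_q(\mathcal A)$. Then $\mathcal B\models\varphi$. Moreover, there is a number $C\ge1$, computable from $\varphi$ alone, such that $\mathcal B\models\varphi^{V_l}$ implies $w_\varphi(\mathcal A)\le C$.

*Proof.* Let $\bar b$ be a coherent assignment to the free variables of a block. We use two observations.

First, if $\bar b$ is extended to $\bar y$ so that $\gamma_i$ holds, then the $i$th piece receives a coherent tuple. This follows from the co-occurrence condition.

Second, any values $\bar a$ for $\bar y$ in $\mathcal A$ have an *$l$-lift* that extends $\bar b$ coherently. If $a$ is the projection of an entry of $\bar b$, use that entry. Otherwise use $(a,l,M)$, where $M$ consists of the names in $\bar b$ and the pairs $(a',l)$ for all such new values $a'$.

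**Claim I.** For every subformula $\psi$ and coherent $\bar b$, $\mathcal A\models\psi(\pi\bar b)$ implies $\mathcal B\models\psi(\bar b)$.

*Proof.* Use induction. For an existential block, lift the witnesses. For a universal block, take any values for $\bar y$ in $\mathcal B$. If some $\gamma_i$ fails, we are done. Otherwise all $\gamma_i$ hold for the projections, so some $\psi_i$ holds for them too. Its tuple is coherent by the first observation, and the induction hypothesis applies. ◇

Now assume $\mathcal B\models\varphi^{V_l}$. We define sets $\emptyset=Z_0\subseteq\dots\subseteq Z_r\subseteq A$. A *task over $Z_s$* consists of

- an existential block, a set $J$ of its pieces, and a subset $\bar y'$ of its quantified variables;
- an assignment $\eta$ of elements of $Z_s$ to the free variables of these pieces that are not in $\bar y'$.

A *solution* assigns elements of $V_l$ to all free variables of the pieces in $J$. Its projection must extend $\eta$. Each piece in $J$ must receive a coherent tuple and be true in $\mathcal B$ when relativized to $V_l$.

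Choose one solution for each solvable task, and add the projections of its values to $Z_s$ to obtain $Z_{s+1}$. The size of $Z:=Z_r$ has a bound computable from $\varphi$.

Call $b$ *$s$-tame* in either of two cases:

- $b\in V_l$ and $\pi(b)\in Z_s$;
- $b$ has index $l$, and every $(a,i)$ in its memory with $i\ne l$ has $a\in Z_s$.

**Claim II.** Let $\psi$ be a subformula in the scope of $s$ blocks, and let $\bar b$ be a coherent tuple of $s$-tame elements. Then $\mathcal B\models\psi^{V_l}(\bar b)$ implies $\mathcal A\models\psi^Z(\pi\bar b)$.

*Proof.* Use induction on $\psi$. Only blocks need attention. For a universal block, the $l$-lift of any $\bar a$ is coherent with $\bar b$ and $s$-tame. So the induction hypothesis applies to a piece that is true for the lift.

For an existential block, choose witnesses in $V_l$. Every piece receives a coherent tuple. Let $\bar y'$ consist of the quantified variables whose values project outside $Z_s$, and let $J$ be the set of pieces in which such a variable is free.

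The value $c$ of a variable in $\bar y'$ is not linked to any $s$-tame $b$ of index $l$. Indeed, the name of $b$ is not in the memory of $c$, since $c\in V_l$. The name of $c$ is not in the memory of $b$, since its index is not $l$ and $\pi(c)\notin Z_s$.

Hence all entries of the pieces in $J$ lie in $V_l$, and the values of their variables outside $\bar y'$ project into $Z_s$. This defines a solvable task. Its chosen solution is $(s+1)$-tame, and the pieces outside $J$ already have $s$-tame tuples.

Apply the induction hypothesis to each piece separately, using the chosen solution for the pieces in $J$. The projected assignments agree on shared variables and give $\bar y$ values in $Z_{s+1}$. Together they satisfy the block in $\mathcal A$. ◇

Thus $\mathcal A\models\varphi^Z$. If $Z$ is empty, add one element to it. ∎

**Theorem 5.2.** For every sentence $\varphi$ of SGF, SLGF or SGNFO, either $\varphi$ is weak or $w_\varphi(n)=\Omega(n^\varepsilon)$ for some $\varepsilon>0$. It is decidable which case holds.

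*Proof.* By Lemma 3.2, assume that $\varphi$ belongs to LGF or GNFO. Take $r$ and $C$ as above, and put $q_0=rC+1$. With fresh unary symbols $W_l$, let

$$\Psi:=\varphi\wedge\bigwedge_{l\le q_0}\neg\varphi^{W_l}\wedge\forall x.\ \text{“}x\text{ lies in all but at most }r\text{ of the }W_l\text{”}.$$

Using trivial guards $x\approx x$, we can write $\Psi$ in the same fragment as $\varphi$.

If some model $\mathcal A$ of $\varphi$ has $w_\varphi(\mathcal A)>C$, then by Lemma 5.1 the structure $\mathcal B_{q_0}(\mathcal A)$ satisfies $\Psi$ with $W_l:=V_l$. So if $\Psi$ is unsatisfiable, $\varphi$ is weak.

If $\Psi$ is satisfiable, it has a finite model $\mathcal A'$. Any $C$ elements lie in a common $W_l$, so $w_\varphi(\mathcal A')>C$. By Lemma 5.1, for every $q\ge 2$ the structure $\mathcal B_q(\mathcal A')$ is a model of $\varphi$ in which no $V_l$ is a witness set. It has $O(q^r)$ elements, and every set of fewer than $q/r$ elements lies in some $V_l$. Hence $w_\varphi(n)=\Omega(n^{1/r})$.

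Finally, satisfiability of $\Psi$ is decidable. ∎

## 6 Witness Sets and the Ackermann Fragment

AF has the finite model property and an ExpTime-complete satisfiability problem [3]. Nevertheless, its witness sets can measure a unary predicate in the models of an arbitrary first-order sentence.

**Theorem 6.1.** Let $\psi$ be a relational sentence and $Q$ a unary predicate symbol. Let $m(n)$ be the largest size of $Q$ in a model of $\psi$ with at most $n$ elements, or $0$ if there is none. One can compute an AF sentence $\varphi$ such that $|w_\varphi(n)-m(n)|$ is bounded, and such that $\varphi$ is weak if and only if $Q$ is finite in all models of $\psi$.

*Proof.* Replace equality in $\psi$ by a fresh symbol $E$, and add axioms saying that $E$ is a congruence. Introducing predicate symbols for subformulas gives an equality-free sentence

$$\psi'=\bigwedge_{j=1}^s\forall\bar z\exists x.\,\delta_j(\bar z,x)$$

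with quantifier-free $\delta_j$, whose reducts are exactly the models of the modified sentence.

Let $G$ be a fresh unary symbol. Choose mutually exclusive, consistent conjunctions $\sigma_0(\bar u),\dots,\sigma_s(\bar u)$ of $G$-literals. Define

$$\varphi:=\exists vv'\bar u\bar z\,\forall x\exists y.\ G(v)\wedge\neg G(v')\wedge\Bigl(\bigl(\sigma_0(\bar u)\wedge(Q(x)\to E(x,y))\bigr)\vee\bigvee_{j=1}^s\bigl(\sigma_j(\bar u)\wedge\neg\delta_j(\bar z,x)\bigr)\Bigr).$$

In a model of $\varphi$, any $\sigma_j$ can be realized with entries from $\{v,v'\}$. If $\psi'$ fails, then $|\bar z|+2$ witnesses suffice.

If $\psi'$ holds, only the choice $\sigma_0$ can succeed. The witness sets are then exactly the sets that meet $G$, its complement, and every $E$-class inside $Q$. Their least size exceeds the number of these classes by at most two. Factoring the original vocabulary by $E$ gives a model of $\psi$ that is no larger.

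Conversely, every model of $\psi$ with at least two elements expands to a model of $\psi'\wedge\varphi$ in which $E$ is the identity. Both assertions follow. ∎

**Corollary 6.2.** The following hold for AF, and hence for SAF and SGKS.

(a) Weakness and boundedness of $w_\varphi(n)$ are both undecidable.

(b) Some sentence has bounded $w_\varphi(n)$ but is not weak.

(c) For every computable, nondecreasing, unbounded $f$, some sentence has unbounded $w_\varphi(n)\le f(n)+O(1)$.

*Proof.* Let $\psi$ say that the complement of $Q$ is nonempty and satisfies a given sentence $\psi_0$ not mentioning $Q$. Then $\varphi$ is weak exactly if $\psi_0$ is unsatisfiable, and $w_\varphi(n)$ is bounded exactly if $\psi_0$ has no finite model. The theorems of Church–Turing and Trakhtenbrot give (a). An infinity axiom $\psi_0$ gives (b).

For (c), take a Turing machine that, on an input of length $k$, finds some $n$ with $f(n)\ge k$ and halts after at least $n$ steps. By the usual encoding [3], some $\psi$ has as its finite models the halting computations of this machine, with $Q$ marking the input and at least one element per step. Then $m(n)$ is unbounded and $m(n)\le f(n)$. ∎

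## 7 Conclusion

In SFO², SGF, SLGF and SGNFO, the distinction between weak and strong sentences is decidable and already shows in finite models. For SFO², the number of bits needed to name a witness is $O(1)$, $\Theta(\log\log n)$ or $\Theta(\log n)$. The middle case arises when there is a template but no symmetric one, so that the copies in Lemma 4.5 have to be arranged in a tournament. Guards exclude this case. In the Ackermann fragment, by contrast, decidable satisfiability does nothing to make weakness decidable.

Several questions remain. We have not treated SFL, nor the variant in which only some existential quantifiers are restricted. We have not determined the complexity of distinguishing cases (b) and (c) of Theorem 4.9, or whether Theorem 5.2 holds with an exponent independent of the sentence. Finally, FO² realizes the exponents $1/2$, $2/3$ and $1$, and none strictly between $0$ and $1/2$. We do not know which further exponents occur.
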